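# A FIVE-STEP THRESHOLD FOR META-LEARNING SEPARABLE PRIORS ON LEAST-SQUARES TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unrolled proximal networks encode a meta-learned prior in piecewise linear functions placed inside $K$ proximal gradient steps. With $C$ pieces and an $L$-Lipschitz proximal operator, the known error bound is $\mathcal O(L^K/C)$. It is void for the discontinuous operators that multimodal priors can have. This work studies how far the bound can be improved on average over tasks. The priors are separable with bounded support. The tasks are least-squares problems that share a full-column-rank design and have bounded labels with a bounded density. For almost every design and all sufficiently small step sizes, the error is $\mathcal O(L^{\max\{K-4,0\}}/C)$, so four steps require no continuity at all. For every $K\ge5$, we construct a design on which this rate is optimal up to a factor $\log C$, even with free knots and untied layers. From five steps on, three positively correlated features keep the worst-case error over unrestricted proximal operators above a constant, however many pieces are used. The same obstruction applies to every meta-learning algorithm, however many tasks it observes.

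## 1 INTRODUCTION

Meta-learning uses a collection of related tasks to find a prior that helps with the next one. In optimization-based methods such as MAML (Finn et al., 2017), the prior acts through a few steps of an iterative solver. Which priors can be represented and learned may therefore depend on how many steps are taken.

Building on algorithm unrolling (Gregor & LeCun, 2010), Zhang & Giannakis (2024) proposed MetaProxNet. It runs $K$ steps of proximal gradient descent (PGD) and replaces each coordinate of the proximal operator by a learnable piecewise linear function (PLF) with $C$ pieces. For an $L$-Lipschitz target operator with $L\ge1$ and fixed $K$, their Theorem 3.3 and equation (54) bound the output error by $\mathcal O(L^K/C)$ on every task with a smooth loss.

Their tightness statement concerns the order in $C$. The dependence on $L$ matters just as much, because $L>1$ is what permits nonconvex regularizers. Indeed, the bimodal prior in their Appendix I has a discontinuous proximal operator. A continuous PLF cannot approximate a jump uniformly. But the meta-objective averages over tasks, and one may hope that randomness in the labels keeps the iterates away from the jumps.

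For least-squares tasks with a shared design, we show that this hope is justified for four steps and can fail at the fifth. Five is also the number of steps used in the MetaProxNet experiments. In the setting of Sec. 2, the contributions are as follows.

i) For almost every design and all small step sizes, interpolation on a uniform grid has average error $\mathcal O(L^{(K-4)_+}/C)$. For $K\le4$ this covers all bounded separable priors.

ii) For every $K\ge 5$, a design is constructed on which this bound is optimal jointly in $L$ and $C$, up to $\log C$.

iii) For designs without orthogonal columns, all priors can be approximated at a common vanishing rate if and only if $K\le4$ or the design satisfies an explicit sign condition.

iv) The obstruction is not specific to PLFs. On the designs in ii), the optimal number of tasks for a fixed small error is $\Theta(L^{K-4})$ among all meta-learners, given noise-free targets.

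## 2 PROBLEM SETUP

Task $t$ has training loss $\frac12\|y_t-X\theta\|^2$. The design $X$ has $d$ columns and is shared by the tasks, while the label vectors $y_t$ are i.i.d. Fix a step size $0<\alpha<1/\|X\|^2$, drop the task index, and put
$$H:=X^\top X,\qquad W:=I-\alpha H,\qquad \xi:=\alpha X^\top y .$$
Then $0\prec W\preceq I$. Norms are Euclidean or spectral unless marked otherwise. The unrolled network with coordinatewise maps $p^1,\dots,p^K$ is
$$\theta^0=0,\qquad z^k=W\theta^{k-1}+\xi,\qquad \theta^k=p^k(z^k),\qquad k=1,\dots,K. \tag{1}$$
Its output, as a function of $\xi$, is denoted $\theta^K[p]$.

**Assumption 2.1.** The vector $\xi$ has a density bounded by $\rho$, and $\|\xi\|_\infty\le A-\sqrt d$ almost surely.

This assumption is in force throughout. It holds for some $\rho$ and $A$ whenever $X$ has full column rank and $y$ is bounded with a bounded density.

**Priors.** For $1\le L\le\infty$, let $\mathcal P_L$ consist of the coordinatewise maps $p=(p_1,\dots,p_d)$ in which each $p_i:\mathbb R\to[-1,1]$ is nondecreasing and $L$-Lipschitz. For $L=\infty$, no continuity is required. Coordinatewise proximal operators of separable regularizers with domain in $[-1,1]^d$ belong to $\mathcal P_\infty$. Conversely, every nondecreasing scalar map is a proximal map (Gribonval & Nikolova, 2020). We therefore call $p\in\mathcal P_L$ a prior. A prior uses the same map at every step, and all its $z^k$ lie in $[-A,A]^d$.

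**Networks.** Let $\mathcal N_C$ consist of all networks (1) whose scalar maps are continuous PLFs with at most $C$ pieces. Their knots are free, they may differ across steps and coordinates, and they need not be monotone. Define
$$\operatorname{dist}(f,g):=\frac{\mathbb E\|f(\xi)-g(\xi)\|}{\sqrt d},\qquad 
\mathcal E_K(L,C):=\sup_{p\in\mathcal P_L}\ \inf_{q\in\mathcal N_C}\operatorname{dist}(\theta^K[p],\theta^K[q]).$$
One network must serve all tasks, as in the proofs of Zhang & Giannakis (2024). Upper bounds will use only $\mathcal I_Cp$, the linear interpolant of $p$ on $C$ equal subintervals of $[-A,A]$, at every step.

The symbols $\lesssim$ and $\gtrsim$ hide positive constants that may depend on $K$, $W$, $A$ and the law of $\xi$. They never depend on the prior, on $L$, on $C$, or on the number of tasks. We set $\infty^0=1$.

## 3 APPROXIMATION AND LEARNING LIMITS

### 3.1 THREE PROPERTIES OF A DESIGN

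Call $W$ *balanced* if flipping the signs of some coordinates makes all its entries nonnegative. Call distinct indices $a,b,c$ a *frustrated triangle* if $W_{ab}W_{bc}W_{ca}<0$. Three columns of $X$ with positive pairwise inner products form such a triangle.

If no two columns are orthogonal, exactly one of these two properties holds. To see this, flip signs to make the first row of $W$ positive. Any remaining negative entry closes a frustrated triangle, and sign flips preserve products around triangles.

The third property is algebraic. For an index $i$, let $U$ be $W$ with row and column $i$ removed, let $u$ be column $i$ without its diagonal entry, and let $V:=U-uu^\top/W_{ii}$.

**Definition 3.1.** The matrix $W$ is *regular* if, for every $i$ and all nonnegative diagonal matrices $E_1,E_2$,
$$\det\big(I+VE_2(I+UE_1)\big)\ge1. \tag{2}$$
Put $k_0=4$ if $W$ is regular, and $k_0=3$ otherwise.

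**Proposition 3.2** (Regularity is typical). *For almost every $X$ with at least $d$ rows, $W$ is regular for all sufficiently small $\alpha>0$.*

All proofs are given in Apps. A–D.

### 3.2 ERROR BOUNDS FOR PLF-BASED PRIORS

The first theorem removes up to four powers of $L$ from the known bound, and all of them for balanced designs.

**Theorem 3.3** (Upper bounds). *Let $\bar{\mathcal E}_K(L,C):=\sup_{p\in\mathcal P_L}\operatorname{dist}(\theta^K[p],\theta^K[\mathcal I_Cp])$, so that $\mathcal E_K\le\bar{\mathcal E}_K$.*

*(i) For all $K$, $L$ and $C$,*
$$\bar{\mathcal E}_K(L,C)\lesssim L^{(K-k_0)_+}/C .$$

*(ii) For every $W$, regular or not, $\bar{\mathcal E}_4(\infty,C)\to0$ as $C\to\infty$.*

*(iii) If $W$ is balanced, then $\bar{\mathcal E}_K(\infty,C)\lesssim1/C$, with a constant independent of $K$.*

No further power can be removed in general, even with the full freedom of $\mathcal N_C$.

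**Theorem 3.4** (Lower bounds). *The bound*
$$\mathcal E_K(L,C)\gtrsim\min\Big\{1,\frac{L^m}{C\log(2C)}\Big\},\qquad 1\le L\le\infty,\quad C\ge1, \tag{3}$$
*holds for every law satisfying Assumption 2.1 in each of the following cases:*

*(i) $m=0$, for every $K$ and $W$;*

*(ii) $m=1$, for every $K\ge5$ and every $W$ with a frustrated triangle;*

*(iii) $m=K-4$, for every $K\ge5$ and a suitable design and step size with $d=3(K-4)$ and $W$ regular.*

Since $\mathcal E_K\le2$, the two theorems match up to $\log(2C)$ in case (iii). They also match on every regular design when $K\le4$. When $K=5$, they give the rate $\min\{1,L/C\}$, up to the logarithm, on every regular design with a frustrated triangle.

Taking $L=\infty$ yields an exact threshold, with no regularity assumption.

**Corollary 3.5** (Five-step threshold). *Suppose that no two columns of $X$ are orthogonal. Then $\mathcal E_K(\infty,C)\to0$ as $C\to\infty$ if and only if $K\le4$ or $W$ is balanced.*

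### 3.3 NUMBER OF TASKS

One might try to evade Theorem 3.4 by abandoning PLFs. Consider therefore an arbitrary meta-learner. It observes $T$ independent pairs $(\xi_t,\theta^K[p](\xi_t))$ and returns any function $\hat f$ of $\xi$. The second component acts as a noise-free validation target, so the unknown $p$ is an optimal prior for the $K$-step base-learner. Let
$$\mathcal M_K(L,T):=\inf_{\hat f}\sup_{p\in\mathcal P_L}\mathbb E\operatorname{dist}(\hat f,\theta^K[p]).$$

**Theorem 3.6** (Task complexity). *Empirical risk minimization over quantized, tied PLFs gives*
$$\mathcal M_K(L,T)\lesssim\big(L^{(K-k_0)_+}/T\big)^{1/2}.$$
*In each case of Theorem 3.4, $\mathcal M_K(L,T)\gtrsim\min\{1,L^m/T\}$.*

On the designs of case (iii), a fixed small error thus takes $\Theta(L^{K-4})$ tasks. On any regular design with a frustrated triangle, $\mathcal P_\infty$ is uniformly learnable through four steps but not through five.

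## 4 CASE STUDY: THREE CORRELATED FEATURES

The mechanism behind the lower bounds can be checked by hand. Let $X$ be the $3\times3$ matrix with zeros on the diagonal and ones elsewhere, and let $\alpha=1/8$. Then $W_{ii}=3/4$ and $W_{ij}=-1/8$ for $i\ne j$.

In the table, all variables are deviations from a reference trajectory. The proximal maps have the listed local slopes, and all other local slopes are zero.

| Step | Nonzero outputs | Resulting inputs to the next step |
|---|---|---|
| 1 | $\theta^1_3=56z^1_3$ | $z^2_1=\xi_1-7\xi_3$ |
| 2 | $\theta^2_1=8z^2_1$ | $z^3_2=\xi_2-\xi_1+7\xi_3=:w$ |
| 3 | $\theta^3_2=8z^3_2$ | $z^4_2=\xi_2+6w,\quad z^4_3=\xi_3-w$ |
| 4 | $\theta^4_2=8z^4_2,\quad\theta^4_3=56z^4_3$ | $z^5_1=\xi_1-z^4_2-7z^4_3=0$ |

The randomness of the labels has cancelled exactly in $z^5_1$. A single prior can supply all these slopes, because different steps visit different parts of its graph.

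Now add a tiny, rapidly oscillating perturbation to the part of $p_2$ visited at step 4. It becomes the only source of variation in $z^5_1$. A steep rise in $p_1$ then magnifies it to constant size, and for fast enough oscillations no network with $C$ pieces can follow all the resulting patterns. Lemma B.3 shows that the cancellation cannot happen one step earlier, for any design.

## 5 CONCLUSIONS AND OUTLOOK

On regular least-squares designs, averaging over tasks reduces the Lipschitz exponent in the MetaProxNet bound from $K$ to $(K-4)_+$, and this exponent is optimal for the class. From the fifth step on, a frustrated triangle allows a prior to cancel the label randomness. Uniform guarantees then require restricting the priors, for instance through their slopes.

These are minimax statements, and the hard prior depends on the design and on $C$ or $T$. The constants may grow exponentially with $d$. The analysis does not cover underdetermined designs, designs that vary continuously across tasks, or neural-network losses. Also open are i) the factor $\log C$; ii) the rate at $K=4$ for nonregular designs; and iii) the exact order in $T$.

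## A PROOF OF PROPOSITION 3.2

We prove a version that also covers the sparse designs of App. C.

**Lemma A.1.** *Let $G$ be a graph on $\{1,\dots,d\}$ such that, for each $i$, the neighbors of $i$ in any one component of $G-i$ are pairwise adjacent. Let $H$ be symmetric with off-diagonal support $G$. If the edge weights avoid the zero set of a certain nonzero polynomial, then $I-\alpha H$ is regular for all sufficiently small $\alpha>0$.*

*Proof.* **Step 1: minors have no leading-order cancellation.** The nonzero Leibniz terms of a minor $\det W_{P,Q}$ correspond to bijections $\pi:P\to Q$ that fix each point or move it along an edge. A term that moves $\ell$ points has order $\alpha^\ell$.

A bijection with minimal $\ell$ has no nontrivial cycle, since a cycle could be replaced by fixed points. It therefore consists of fixed points and disjoint paths from $P\setminus Q$ to $Q\setminus P$, and is determined by its undirected edges. Distinct minimal bijections thus give distinct monomials, and the leading coefficient in $\alpha$ is a nonzero polynomial in the edge weights.

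Exclude the zeros of these finitely many polynomials. Every Leibniz term is then $\mathcal O(|\det W_{P,Q}|)$ as $\alpha\to0$. Consequently, multiplying each entry by its own factor $1+\mathcal O(\alpha)$ multiplies each minor by $1+\mathcal O(\alpha)$. Minors with no nonzero terms remain zero.

**Step 2: reduction to one component.** The case $d=1$ is trivial. Otherwise fix $i$, and put $B:=E_2(I+UE_1)$ and $\Phi(Y):=\det(I+YB)$. Then
$$\Phi(U)=\det\big(I+E_2(U+UE_1U)\big)\ge1 .$$
The matrix $\Theta:=B(I+UB)^{-1}$ is block diagonal along the components of $G-i$, and
$$\Phi(U-tww^\top)=\Phi(U)(1-t\,w^\top\Theta w)$$
for every scalar $t$ and vector $w$. Split $u=u_1+\dots+u_s$ along the $s$ components. It follows that $\Phi(V)$ is the average of the numbers $\Phi(Y)$ with $Y=U-s\,u_ju_j^\top/W_{ii}$, $j=1,\dots,s$.

Each $u_j$ is $\mathcal O(\alpha)$ and is supported on a clique. Hence each entry of $Y$ is $1+\mathcal O(\alpha)$ times the corresponding entry of $U$. By Step 1, the same holds for their minors.

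**Step 3: nonnegative coefficients.** Expanding in principal minors, first in $E_2$ and then in $E_1$, gives
$$\Phi(Y)=1+\sum_{S\ne\emptyset}\ \sum_{|Q|\le|S|}\det (E_2)_{S,S}\,\det (E_1)_{Q,Q}\,\det Y_{S,S}\,\det\big(Y_{Q,S}Y_{S,S}^{-1}U_{S,Q}\big).$$
Since $Y$ is symmetric and $Y_{S,S}=I+\mathcal O(\alpha)$, Cauchy–Binet shows that the last determinant equals
$$(1+\mathcal O(\alpha))\sum_{P\subseteq S,\ |P|=|Q|}(\det U_{P,Q})^2 .$$
For small $\alpha$, all coefficients are therefore nonnegative. They do not involve $E_1$ or $E_2$. Thus $\Phi(Y)\ge1$ for all $E_1,E_2$, and $\Phi(V)\ge1$. $\square$

For Proposition 3.2, take $G$ complete. Gram matrices $X^\top X$ fill an open set of symmetric matrices, so the exceptional polynomial and the entries of $H$ are nonzero polynomials in $X$.

## B PROOF OF THEOREM 3.3

For a smooth prior, let $D_k:=\operatorname{diag}(p_i'(z^k_i))$ and $J_k:=\partial z^k/\partial\xi$. Then
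$$J_1=I,\qquad J_{k+1}=I+WD_kJ_k. \tag{4}$$
Define the products and the expected sensitivity
$$\Pi_{k,l}:=D_kWD_{k-1}\cdots WD_l\quad(l\le k),\qquad \mathcal S_K:=\sum_{l=1}^K\mathbb E\|\Pi_{K,l}\|,$$
where $\Pi_{k,k}=D_k$. The key observation is that, for $2\le k\le k_0$, the coordinate $z^k_i$ increases when $z^{k-1}$ moves in the direction $We_i$.

**Lemma B.1.** *For smooth $p\in\mathcal P_L$, $k\le k_0$, every $i$, and measurable $g\ge0$,*
$$\mathbb E\Big[g(z_i^k)\Big(1+\sum_{l<k}\|e_i^\top W\Pi_{k-1,l}\|\Big)\Big]\lesssim\int_{\mathbb R}g. \tag{5}$$
*Consequently, these $z^k_i$ have uniformly bounded densities, and $\mathcal S_K\lesssim L^{(K-k_0)_+}$.*

*Proof.* For $k=1$, (5) follows from Assumption 2.1. For $k=2,3,4$, write
$$J:=J_{k-1}=I+WE_2(I+WE_1),$$
where $(E_2,E_1)$ is $(0,0)$, $(D_1,0)$ or $(D_2,D_1)$, respectively. The eigenvalues of $E_2(W+WE_1W)$ are nonnegative, so
$$\det J=\det\big(I+E_2(W+WE_1W)\big)\ge1+\sum_j[E_2]_{jj}W_{jj}+\sum_{j,l}[E_2]_{jj}W_{jl}^2[E_1]_{ll}. \tag{6}$$

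The map $\xi\mapsto z^{k-1}$ differs from the identity by a bounded function, so it is proper. By (6) and Hadamard's inverse function theorem, it is a diffeomorphism of $\mathbb R^d$. In the variable $v=z^{k-1}$ we have $z^k_i=\xi_i(v)+\sum_jW_{ij}p_j(v_j)$. Its derivative along $We_i$ is
$$F:=[J^{-1}W]_{ii}+\sum_jW_{ij}^2[D_{k-1}]_{jj}.$$

Apply Cramer's rule to $W^{-1}J=W^{-1}+E_2+E_2WE_1$, and let a prime delete row and column $i$. Since $(W^{-1})'=V^{-1}$ and $\det W=W_{ii}\det V$,
$$\det J\cdot[J^{-1}W]_{ii}=W_{ii}\det\big(I+VE_2'(I+UE_1')\big)\ge W_{ii}. \tag{7}$$
For $k\le3$, the inequality holds because $E_1=0$ and $V\succ0$. For $k=4$, it is (2).

Thus $F>0$. On each line $v+tWe_i$, substitution gives $\int g(z_i^k)F\,dt\le\int g$. Integrating over the lines that meet the cube yields
$$\mathbb E\big[g(z^k_i)F\det J\big]\le\rho\int_{[-A,A]^d}g(z^k_i)F\,dv\lesssim\int g .$$
Because $W$ is fixed, $|W_{jl}|\lesssim W_{jl}^2$ for all $j,l$. Hence (6) and (7) imply
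$$F\det J\gtrsim1+\|e_i^\top WD_{k-1}\|\big(1+\|E_2\|+\|E_2WE_1\|\big).$$
Each $\Pi_{k-1,l}$ equals $D_{k-1}$ times one of $I$, $WE_2$ and $WE_2WE_1$. This proves (5).

For $l<k$, row $i$ of $\Pi_{k,l}$ is $p_i'(z^k_i)e_i^\top W\Pi_{k-1,l}$. Taking $g=p_i'$, whose integral is at most 2, gives $\mathcal S_k\lesssim1$ for $k\le k_0$. For later steps, use $\mathcal S_{k+1}\le L(1+\mathcal S_k)$. $\square$

The next lemma converts sensitivity into a finite perturbation bound and removes the smoothness requirement.

**Lemma B.2.** *Let $p,q\in\mathcal P_L$ satisfy one of the following conditions for all $i$ and $z$:*

*(a) $p_i(z-h)\le q_i(z)\le p_i(z+h)$;*

*(b) $|p_i(z)-q_i(z)|\le h$.*

*Then $\operatorname{dist}(\theta^K[p],\theta^K[q])\lesssim hL^{(K-k_0)_+}$.*

*Proof.* First convolve both maps with the same Gaussian kernel. This preserves $\mathcal P_L$ and both conditions.

In case (a), constant coordinates agree and can be left fixed. For any other coordinate, $p_i$ and $q_i$ are increasing diffeomorphisms from $\mathbb R$ onto the same interval, and $|p_i^{-1}-q_i^{-1}|\le h$. Define a path by
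$$p_{\lambda,i}^{-1}=(1-\lambda)p_i^{-1}+\lambda q_i^{-1},\qquad0\le\lambda\le1 .$$
Then $p_\lambda\in\mathcal P_L$, and implicit differentiation gives $|\partial_\lambda p_{\lambda,i}|\le h\,p_{\lambda,i}'$. By the chain rule, $\partial_\lambda\theta^K=\sum_l\Pi_{K,l}w_l$ with $\|w_l\|_\infty\le h$.

In case (b), use $p_\lambda=(1-\lambda)p+\lambda q$. Now $\partial_\lambda\theta^K=w_K+\sum_{l<K}\Pi_{K,l+1}Ww_l$, again with $\|w_l\|_\infty\le h$.

In both cases, the distance is at most $h\sup_\lambda(1+\mathcal S_K)$, and Lemma B.1 applies.

Finally, let the kernel width tend to zero. For $L<\infty$, the outputs converge pointwise. For $L=\infty$, only $K\le k_0$ needs proof, and we induct on $k$. Suppose the smoothed $z^k$ converges almost surely to the unsmoothed one, as is trivial for $k=1$. Each coordinate of the limit inherits the density bound of Lemma B.1. It therefore almost surely avoids the countably many jumps of the prior, so $\theta^k$ and $z^{k+1}$ converge too. Bounded convergence finishes the proof. $\square$

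The last argument also shows that $z^k_i$ has a bounded density for every $p\in\mathcal P_\infty$ and $k\le3$.

**Lemma B.3.** *For every $W$ and every $p\in\mathcal P_\infty$, the law of $z^4_i$ has no atoms.*

*Proof.* Monotone functions are differentiable almost everywhere, and the coordinates of $z^1,z^2,z^3$ have densities. Hence $z_i^4$ is almost surely differentiable in $\xi$, with gradient
$$e_i+r_3+r_2+D_1w,\qquad r_3:=D_3We_i,\quad r_2:=D_2Wr_3,\quad w:=Wr_2 .$$
The gradient vanishes at any Lebesgue density point of a level set where it exists. It therefore suffices to show that it is never zero.

Suppose it is zero, so that $s:=r_3+r_2=-e_i-D_1w$. We have
$$s_i=[D_3]_{ii}W_{ii}+[D_2]_{ii}[WD_3W]_{ii}\ge0,$$
which forces $w_i<0$. For $j\neq i$, we have $s_jw_j=-[D_1]_{jj}w_j^2\le0$. Thus $s^\top w\le0$. But $w\ne0$ implies $r_2\ne0$, and so
$$s^\top w=(Wr_3)^\top D_2(Wr_3)+r_2^\top Wr_2>0,$$
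a contradiction. $\square$

*Proof of Theorem 3.3.* Extend $p$ and $\mathcal I_Cp$ from $[-A,A]$ by their endpoint values, which changes no output. By monotonicity, the pair satisfies condition (a) with $h=2A/C$. Lemma B.2 gives (i).

For (ii), take any $p^{(n)}\in\mathcal P_\infty$ and $C_n\to\infty$. By Helly's theorem, a subsequence of $p^{(n)}$ converges pointwise to some $p\in\mathcal P_\infty$. If $z_n\to z$ and $p_i$ is continuous at $z$, then monotonicity and (a) show that $p_i^{(n)}(z_n)$ and $\mathcal I_{C_n}p_i^{(n)}(z_n)$ both tend to $p_i(z)$. Under $p$, the coordinates of $z^1,\dots,z^4$ have no atoms. By induction, both networks converge almost surely to $\theta^4[p]$, and their distance tends to zero. Since every sequence has such a subsequence, (ii) follows.

For (iii), flip signs so that $W$ is entrywise nonnegative. Replacing $p_i(z)$ by $-p_i(-z)$ in the flipped coordinates preserves $\mathcal P_\infty$ and commutes with interpolation. For smooth priors, $J_k\ge I$ entrywise, so every $z_i^k$ has density at most $\rho(2A)^{d-1}$. Moreover, the $\Pi_{K,l}$ are entrywise nonnegative and sum to $\partial\theta^K/\partial\xi$. Integration in $\xi_j$ gives
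$$\mathbb E[\partial\theta^K_i/\partial\xi_j]\le2\rho(2A)^{d-1}.$$
Hence $\mathcal S_K\le2d^2\rho(2A)^{d-1}$ for all $K$. The proof of Lemma B.2 applies with these bounds in place of Lemma B.1. $\square$

## C PROOF OF THEOREM 3.4

A *schedule* is a sequence of nonnegative diagonal matrices $D_1,\dots,D_K$, with $J_k$ defined by (4). The unit $(k,i)$ has *slope* $[D_k]_{ii}$, and is *silent* if $e_i^\top J_k=0$. A *chain of length $m$* is a sequence of indices $i_{K-m},\dots,i_K$ such that

- the unit $(K-m,i_{K-m})$ has positive slope and is not silent;
- for $K-m<k\le K$, the unit $(k,i_k)$ is silent and $W_{i_ki_{k-1}}\ne0$.

**Lemma C.1.** *In each case of Theorem 3.4, some schedule has a chain of length $m$.*

*Proof.* **Case (i).** Take $D_k=I/2$. Every $J_k$ is positive definite, so no unit is silent.

**Case (ii).** Sign flips conjugate each $J_k$ by a diagonal sign matrix. We may therefore assume that $W_{ab},W_{bc},W_{ca}<0$. By (4),
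$$J_k^\top e_a=r_k+\dots+r_1,\qquad r_k=e_a,\quad r_l=D_lWr_{l+1}.$$
A prescribed sequence $r_l$ arises from some schedule provided that each nonzero entry of $r_l$ has the same strict sign as the corresponding entry of $Wr_{l+1}$. Slopes outside the support of $r_l$ are set to zero.

For $k\ge5$ and $\mu>(k-4)W_{bb}/|W_{bc}|$, prescribe
$$r_{k-1}=-(k-4)e_b-\mu e_c,\qquad r_{k-2}=\dots=r_3=e_b,\qquad r_2=-e_a,\qquad r_1=\mu e_c. \tag{8}$$
The sign conditions are
$$[We_a]_b<0,\quad [We_a]_c<0,\quad[Wr_{k-1}]_b>0,\quad[We_b]_b>0,\quad[We_b]_a<0,\quad[-We_a]_c>0,$$
and all of them hold. The vectors in (8) sum to $-e_a$, so $(k,a)$ is silent.

The units $(k-1,b)$ and $(k-1,c)$ have positive slopes. They cannot both be silent, since (4) would then give $e_a^\top J_k=e_a^\top$. Taking $k=K$ gives a chain of length one.

**Case (iii).** Form a graph from disjoint triangles $\{a_k,b_k,c_k\}$, $5\le k\le K$, and the edges $a_ka_{k+1}$, $5\le k<K$. It satisfies the hypothesis of Lemma A.1. Give $H$ generic positive weights on these edges, and a diagonal large enough that $H\succ0$. Let $X=H^{1/2}$, and choose $\alpha$ small enough that $W$ is regular.

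On triangle $k$, use the schedule (8) that silences $(k,a_k)$. These schedules do not interfere. Indeed, the recursion for $r_l$ could leave triangle $k$ only through $a_k$, which occurs only in $r_k$ and $r_2$. It would then need a neighbor $a_{k\pm1}$ with positive slope at step $k-1\ge4$ or at step 1. Those neighbors have positive slope only at step 2.

Thus $(5,a_5),\dots,(K,a_K)$ are all silent. Preceding them by a nonsilent unit among $(4,b_5)$ and $(4,c_5)$ gives a chain of length $K-4$. $\square$

Next, a chain is turned into a large family of priors, each of which uses a single map at all steps.

**Lemma C.2.** *Suppose a chain of length $m$ exists. There are constants $\beta>0$ and $L_0\ge1$ with the following property. For every finite $L\ge L_0$ and every $N\ge1$, there are disjoint sets $B_1,\dots,B_N$, each of probability $\beta/N$, a function $f$, a number $\tau$, and priors $p^\sigma\in\mathcal P_L$ indexed by $\sigma\in\{0,1\}^N$, such that*
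$$\theta^K_{i_K}[p^\sigma](\xi)=f(\xi)+\sigma_n\tau\quad(\xi\in B_n),\qquad|\tau|\gtrsim\min\{1,L^m/N\}. \tag{9}$$
*The implied constant does not depend on $N$. Only one coordinate of $p^\sigma$ depends on $\sigma$, and its value at any given point depends on at most one bit. For the schedule of case (i), one can take $L_0=1$.*

*Proof.* **Step 1: a reference trajectory.** Put $\gamma=1/(2A)\le1/2$, and run (1) with the map $z\mapsto\gamma z$. This gives $z^k=\sum_{j=0}^{k-1}(\gamma W)^j\xi\in[-A,A]^d$. For $k>l$, the difference $z^k-z^l$ is a positive definite matrix times $\xi$, so its coordinates are almost surely nonzero.

Fix $\xi_*$ in the support of the law such that, for each $i$, the values $z^1_{*,i},\dots,z^K_{*,i}$ are separated by some $\Delta\in(0,1]$. Put $\varepsilon=\gamma\Delta/3$.

**Step 2: one prior realizes the schedule.** Take $L_0\ge1$ at least twice every slope in the schedule. Change the slopes of the $m$ silent chain units to $L$. This changes none of the matrices $J_k$ and $D_kJ_k$.

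On the disjoint windows $|z-z^k_{*,i}|\le\varepsilon$, define
$$p_i(z)=\gamma z^k_{*,i}+\operatorname{clip}_{[-\varepsilon,\varepsilon]}\big([D_k]_{ii}(z-z^k_{*,i})\big).$$
Interpolate linearly between windows, and extend by constants beyond them. Between adjacent windows whose centers are $\Delta'\ge\Delta$ apart, the rise lies in $[\gamma\Delta'-2\varepsilon,\gamma\Delta']$ and the run is $\Delta'-2\varepsilon$. The slope there lies in $[0,1]$. Also $|p_i|\le\frac12+\varepsilon\le1$, so $p\in\mathcal P_L$.

Choose a ball $\Omega$ around $\xi_*$, independent of $L$, on which all vectors $J_k(\xi-\xi_*)$ and $D_kJ_k(\xi-\xi_*)$ have norm at most $\varepsilon/2$. By induction,
$$z^k=z^k_*+J_k(\xi-\xi_*)\quad\text{on }\Omega .$$
Set $f:=\theta^K_{i_K}[p]$ and $\beta:=\mathbb P(\Omega)/3>0$.

**Step 3: encoding the bits.** Let $j=i_{K-m}$, and let $s>0$ be the slope of $(K-m,j)$. This unit is not silent, so $\ell(\xi):=z_j^{K-m}$ is a nonconstant affine function on $\Omega$. The law of $\xi$, restricted to $\Omega$ and pushed forward by $\ell$, therefore has a bounded density.

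Split $\ell(\Omega)$ into $3N$ consecutive intervals of mass $\beta/N$. Each has length at least $\omega/N$, for a constant $\omega>0$. Put
$$\delta:=\min\{s\omega/N,\ \varepsilon/(2L^m)\}.$$
On the $n$th triple of intervals, let $\eta_\sigma$ rise linearly from 0 to $\sigma_n\delta$, stay constant, and return linearly to 0. Set $\eta_\sigma=0$ elsewhere.

Define $p^\sigma$ by replacing $p_j$ with $p_j+\eta_\sigma$. Since $p_j'=s$ on $\ell(\Omega)$ and $|\eta_\sigma'|\le s$, we have $p^\sigma\in\mathcal P_L$. Let $B_n$ be the set of $\xi\in\Omega$ for which $\ell(\xi)$ lies in the middle interval of triple $n$.

**Step 4: amplification.** Define $v_{K-m}=e_j$ and $v_k=D_kWv_{k-1}$ for $k>K-m$. Both $v_k$ and $Wv_k$ have norm at most $L^m$, and $\delta L^m\le\varepsilon/2$. By induction, for $\xi\in\Omega$ every unit stays in the linear part of its own window, and the perturbation changes $\theta^k$ by exactly $v_k\eta_\sigma(\ell(\xi))$ for $k\ge K-m$.

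The identity in (9) therefore holds with $\tau=\delta[v_K]_{i_K}$. The factor $[v_K]_{i_K}$ is a polynomial in $L$ of degree $m$, with leading coefficient $\prod_kW_{i_ki_{k-1}}\ne0$. Enlarging $L_0$ gives $|[v_K]_{i_K}|\gtrsim L^m$, and hence the bound on $\tau$. For $m=0$, the factor is 1 and no enlargement is needed. $\square$

*Proof of Theorem 3.4.* A fixed ReLU architecture with $P$ weights and $\Lambda$ layers has pseudodimension $\mathcal O(P\Lambda\log P)$ (Bartlett et al., 2019).

A continuous PLF with $C$ pieces is an affine function of $C+1$ ReLUs, and each $z_i^k$ can be carried by the two units $(\pm z^k_i)_+$. Hence $\mathcal N_C$ fits in one architecture with $\mathcal O(K)$ layers and $\mathcal O(Kd^2C)$ weights. Its output coordinate $i_K$ has pseudodimension at most a positive integer $\nu\lesssim C\log(2C)$.

Apply Lemma C.2 with $N=100\nu$. Suppose that each $p^\sigma$ has an approximant in $\mathcal N_C$ with mean absolute error at most $\beta|\tau|/16$ in coordinate $i_K$. Draw $\xi_n$ from the conditional law on $B_n$, and decode $\sigma_n$ by comparing the approximant at $\xi_n$ with $f(\xi_n)+\tau/2$.

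A wrong bit requires an error of at least $|\tau|/2$. For each $\sigma$, the expected number of wrong bits is therefore at most $N/8$. Averaging over $\sigma$, we can fix $\xi_1,\dots,\xi_N$ so that at least half of the $\sigma$ are decoded with at most $N/4$ errors.

By Hoeffding's inequality, a Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. The networks thus produce at least $\frac12e^{N/8}=\frac12e^{12.5\nu}$ patterns on these points and thresholds. Sauer's lemma allows at most $(eN/\nu)^\nu<e^{6\nu}$ patterns, a contradiction.

Hence $\mathcal E_K(L,C)\ge\beta|\tau|/(16\sqrt d)$, which is (3) for finite $L\ge L_0$. For $1\le L<L_0$, use case (i) and adjust the constant. For $L=\infty$, use $\mathcal P_L\subseteq\mathcal P_\infty$ and let $L\to\infty$. $\square$

## D PROOF OF THEOREM 3.6

**Lower bound.** Apply Lemma C.2 with $N=2KT$ and a uniformly random $\sigma$. Given $\xi_1,\dots,\xi_T$, computing all targets reads at most $KT$ bits of $\sigma$, adaptively. This includes tasks outside $\Omega$. Reveal these bits to the learner.

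At least $N/2$ bits remain unread, and they are conditionally uniform. For each unread $n$ and each $\xi\in B_n$, (9) forces an expected error of at least $|\tau|/2$. Thus
$$\mathcal M_K(L,T)\ge\frac{\beta|\tau|}{4\sqrt d}\gtrsim\min\{1,L^m/T\}.$$
The cases $L<L_0$ and $L=\infty$ follow as in App. C.

**Upper bound.** Put $\Gamma:=L^{(K-k_0)_+}$, which we may assume finite. Let $\mathcal F$ consist of the tied networks whose maps are nondecreasing PLFs on the uniform grid, with knot values in $\{-1,-1+2/C,\dots,1\}$. Then $|\mathcal F|\le\binom{2C+1}{C+1}^d\le4^{dC}$.

Rounding down the knot values of $\mathcal I_Cp$ changes it by at most $2/C$, and changes its slopes by at most $1/A\le1$. Both parts of Lemma B.2, applied in $\mathcal P_{2L}$, then show that some member of $\mathcal F$ is within distance $\lesssim\Gamma/C$ of $\theta^K[p]$.

Let $R(f)$ and $\hat R(f)$ be the population and sample means of $\|f(\xi)-\theta^K[p](\xi)\|/(2\sqrt d)\in[0,1]$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
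$$\mathbb E\exp\big(T(R(f)/2-\hat R(f))\big)\le1 .$$
Summing over $\mathcal F$ and using Jensen's inequality gives $\mathbb E\max_f(R(f)/2-\hat R(f))\le\log|\mathcal F|/T$. An empirical minimizer therefore satisfies
$$\mathbb ER(\hat f)\le2\min_{f\in\mathcal F}R(f)+\frac{2\log|\mathcal F|}{T}\lesssim\frac\Gamma C+\frac CT .$$
Choosing $C=\lceil\sqrt{\Gamma T}\rceil$ completes the proof. $\square$

## E RELATED WORK

**Learned proximal operators:** The closest work is Zhang & Giannakis (2024), from which the architecture and the approximation question are taken. Their bound holds task by task for general smooth losses, while Theorem 3.3 averages over least-squares tasks. Theorem 3.4 also bounds from below the worst-task error of a shared network, so it limits both kinds of guarantee. Kamilov & Mansour (2016) learned spline nonlinearities inside iterative thresholding. Unser et al. (2024) showed that adaptive linear splines solve a slope-constrained variational training problem, and Theorem 3.6 gives a statistical reason for such constraints. Fang et al. (2024) parameterize proximal operators without assuming separability.

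**Statistical theory of unrolling:** Schnoor et al. (2021) and Atchadé et al. (2023) give generalization and estimation bounds for parameterized unrolled networks. Here the linear layers are known, and the difficulty comes entirely from the unknown monotone nonlinearity.

**Borrowed ideas:** Using bounded densities to handle discontinuous algorithms is familiar from data-driven algorithm design (Gupta & Roughgarden, 2017; Balcan et al., 2018). In (1), the same random vector enters every step, which is what makes its cancellation possible. Balance of signed graphs is due to Harary (1953), and Theorem 3.3(iii) uses the order preservation familiar from monotone systems (Smith, 1995). Deriving approximation lower bounds from pseudodimension or VC dimension follows Maiorov & Ratsaby (1999) and Yarotsky (2017), and App. D uses standard finite-class and unseen-bit arguments. To our knowledge, the four-step estimates in Lemmas B.1 and B.3 and the cancellation (8) are new.
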